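# On the degree of parameter-dependent Lyapunov matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A(\delta)$ be a real $n\times n$ polynomial matrix of degree $k$, Hurwitz for every $\delta$ in a compact set $K$. We study the degree that a polynomial solution of $A^TP+PA<0$ on $K$ must have in the worst case. When $K$ is an interval, this degree is exactly $k(n-1)$. For arbitrary $K$, an explicit formula gives a solution of degree at most $2k(n-1)$, whatever the number of parameters. For affine $A$, the resulting bound $2n-2$ is attained on a suitable convex polygon when $n\ge3$, and the worst-case degree is at least $2n-13$ on every compact set with nonempty interior in dimension three or more.

**Keywords:** robust semidefinite programming, robust stability, parameter-dependent Lyapunov functions, degree bounds

**AMS subject classifications:** 93D09, 93D30, 90C22, 15A39

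## 1 Introduction

Bliman [4] attached to each robust semidefinite program with polynomial data on a box a convergent sequence of linear matrix inequalities (LMIs). A main motivation is the stability of $\dot x=A(\delta)x$ for all values of a constant parameter $\delta$ in a compact set $K\subset\mathbb R^m$. The unknown is then a function $P(\delta)$, subject to

$$\forall\delta\in K,\quad A(\delta)^TP(\delta)+P(\delta)A(\delta)<0. \tag{1}$$

By the existence theorem of [2], on which the proof in [4] rests, $P$ may be taken polynomial. That theorem gives no information on the degree. Yet a degree must be chosen before relaxations such as those of [3, 4, 6, 12] can be written down, and if it is too small, no refinement of the positivity test will help.

For one parameter entering affinely, Barmish conjectured that degree one always suffices, see [1, 7]. Ebihara and Hagiwara [7] refuted this with a $3\times3$ example. In the other direction, Cramer's rule gives bounds of order $n^2$, see [6, 15, 16], and Henrion, Arzelier, Peaucelle and Lasserre [10] obtained the bound $2nm$. We are not aware of an earlier lower bound that grows with $n$. The question is distinct from that of the degree of sum-of-squares certificates, whose optimal dependence on the positivity margin is announced in [5]. No margin appears in the bounds below.

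Let $D_k(n,K)$ be the least $d$ such that (1) has a symmetric solution of degree at most $d$ for every real $n\times n$ matrix $A$ of degree at most $k$ which is Hurwitz on $K$. We prove:

$$
\begin{aligned}
&D_k(n,K)=k(n-1) &&\text{for } K=[-1;+1],\\
&D_k(n,K)\le 2k(n-1) &&\text{for every compact } K,\\
&D_1(n,K)\ge 2n-13 &&\text{for every compact } K\subset\mathbb R^m \text{ with nonempty interior},\ m\ge3,\\
&D_1(n,K)=2n-2 &&\text{for some convex polygon } K\subset\mathbb R^2 \text{ depending on } n\ge3.
\end{aligned}
$$

Thus the correct degree in Barmish's problem is $n-1$, and the best bound valid for all affine families is $2n-2$. On boxes, simplices and balls of dimension at least three, the answer is determined up to an additive constant. For a prescribed planar set such as the square, we only obtain $n-1\le D_1\le 2n-2$.

The one-parameter bound uses the passage to the unit circle made in [4], and a duality argument, a tool used in [7] for the opposite purpose. The new step is to extend a dual certificate to an indefinite hermitian form and to count its signature. The universal formula refines the Cayley–Hamilton method for Sylvester equations [11]. The lower bound in dimension three exploits the known failure of diagonal scalings for four scalar uncertainties [13], which we arrange to occur at many points simultaneously.

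Notations are fixed in §2. The case of one parameter is settled in §3 (Theorems 2 and 4). The universal formula is given in §4 (Theorem 5), and the lower bounds for several parameters in §5 (Theorems 6 and 8). Consequences for robust semidefinite programming are drawn in §6 (Corollaries 9 and 10).

## 2 Notations

The transpose and transconjugate of $M$ are $M^T$ and $M^H$. The unit circle is $\partial\mathbb D$. Degrees are total degrees, and $k\ge1$ throughout.

A *Lyapunov matrix* for $A$ on $K$ is a real symmetric polynomial matrix $P$ which is positive definite on $K$ and satisfies (1). When $A$ is Hurwitz, positivity follows from (1) by Lyapunov's theorem. A *weak Lyapunov matrix* is a real symmetric polynomial matrix $P\not\equiv0$ with $P\ge0$ and $A^TP+PA\le0$ on $K$.

A Laurent polynomial $X(z)=\sum X_jz^j$ with matrix coefficients has *degree at most $d$* if $X_j=0$ for $|j|>d$. We put $X^\#(z)=\sum X_j^Hz^{-j}$, so that $X^\#=X^H$ on $\partial\mathbb D$, and call $X$ *hermitian* if $X^\#=X$.

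Two elementary facts will be used repeatedly.

**Lemma 1.** *(a) Let $A_\nu\to A$ coefficientwise, with bounded degrees, and let $K_\nu$ be a nondecreasing sequence of nonempty sets. Suppose $P_\nu$ is a Lyapunov matrix of degree at most $d$ for $A_\nu$ on $K_\nu$. After multiplication by positive constants, a subsequence of $P_\nu$ converges to a weak Lyapunov matrix for $A$ on the closure of $\bigcup K_\nu$.*

*(b) If $S$ is real skew-symmetric, $X$ is real symmetric and $S^TX+XS\le0$, then $XS=SX$.* ■

*Proof.* For (a), normalize the coefficient vector of $P_\nu$ and use compactness. For (b), the semidefinite matrix $XS-SX$ has zero trace. □

## 3 Systems with one parameter

The key result is stated on the circle, with complex coefficients.

**Theorem 2.** *Let $A(z)=\sum_{|j|\le k}A_jz^j$, with $A_j\in\mathbb C^{n\times n}$, be Hurwitz for every $z\in\partial\mathbb D$. Then there is a hermitian Laurent polynomial $P$ of degree at most $k(n-1)$ such that $A^HP+PA<0$ on $\partial\mathbb D$.* ■

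No genericity is assumed: the eigenvalues of $A(z)$ may cross, or be multiple for all $z$.

*Proof of Theorem 2.* Write $\mathcal LX=A^\#X+XA$, and note that $(\mathcal LX)^\#=\mathcal L(X^\#)$. The proof has four steps.

1. The extreme coefficients of $\mathcal L$ are made invertible.
2. If $P$ does not exist, separation provides a positive functional on polynomials of degree at most $kn$.
3. This functional is extended to all degrees, and defines a hermitian form of finite rank.
4. The signature of the form is shown to be incompatible with positivity.

• **1.** Replace $A$ by $A+\varepsilon(2+z^k+z^{-k})I_n$, with $\varepsilon>0$ so small that the new matrix is Hurwitz on $\partial\mathbb D$. A solution $P$ for the new matrix is positive definite and the added scalar is nonnegative, so $P$ also solves the original problem. Both $A_k$ and $A_{-k}$ are shifted by $\varepsilon I_n$. Avoiding finitely many values of $\varepsilon$, we may therefore assume that

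$$A_k\ \text{ and }\ -A_{-k}^H\ \text{ have no common eigenvalue.} \tag{2}$$

The maps $X\mapsto A_{-k}^HX+XA_k$ and $X\mapsto A_k^HX+XA_{-k}$ are then invertible on $\mathbb C^{n\times n}$.

Define

$$\chi(s,z)=\det\big(sI_n+A^\#(z)\big),\qquad R(z)=\chi(A(z),z).$$

The Laurent polynomial $R$ has degree at most $kn$. Its coefficient of $z^{kn}$ is the polynomial $\det(sI_n+A_{-k}^H)$ evaluated at $A_k$, which is invertible by (2). The coefficient of $z^{-kn}$ is invertible for the same reason. For $z\in\partial\mathbb D$, the eigenvalues of $R(z)$ are the numbers $\prod_l(\lambda_j+\bar\lambda_l)$, where the $\lambda_j$ are those of $A(z)$. Hence

$$\forall z\in\partial\mathbb D,\quad \det R(z)\ne0. \tag{3}$$

• **2.** Suppose the conclusion fails. In the real space of hermitian Laurent polynomials of degree at most $kn$, the subspace $\{\mathcal LP: P=P^\#,\ \deg P\le k(n-1)\}$ then misses the open convex cone of elements positive definite on $\partial\mathbb D$. Some nonzero linear functional $\varphi$ thus vanishes on the subspace and is nonnegative on all elements positive semidefinite on $\partial\mathbb D$. Since $I_n$ is interior to the cone, $\varphi(I_n)>0$.

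Extend $\varphi$ complex-linearly to all matrix Laurent polynomials of degree at most $kn$. Then $\varphi(X^\#)=\overline{\varphi(X)}$, and $\varphi(\mathcal LX)=0$ whenever $\deg X\le k(n-1)$.

• **3.** There is a unique linear extension of $\varphi$ to all matrix Laurent polynomials such that $\varphi\circ\mathcal L=0$. Indeed, for a constant matrix $X$,

$$\mathcal L(Xz^j)=(A_{-k}^HX+XA_k)z^{j+k}+\dots+(A_k^HX+XA_{-k})z^{j-k}.$$

By Step 1, the equations $\varphi(\mathcal L(Xz^j))=0$ for $j>k(n-1)$ define $\varphi$ successively on the exponents $kn+1,kn+2,\dots$. Those for $j<-k(n-1)$ define it on the exponents below $-kn$. The functional $X\mapsto\overline{\varphi(X^\#)}$ is another such extension, so it equals $\varphi$.

We now have $\varphi(XA)=\varphi(-A^\#X)$ for all $X$. Iterating this identity and using the Cayley–Hamilton theorem gives

$$\varphi(XR)=\varphi\big(\chi(-A^\#,z)X\big)=0. \tag{4}$$

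On the space $\mathbb C[z,z^{-1}]^{1\times n}$ of rows, consider the hermitian form

$$[c,e]=\varphi(e^\#c).$$

It satisfies $[zc,ze]=[c,e]$. Let $V$ be the quotient of the space of rows by the radical of the form. Multiplication by $z$ induces an invertible isometry $U$ of $V$. By (4), every row $cR$ is zero in $V$.

Let $V_j$ be the image in $V$ of the rows with exponents in $\{0,\dots,j-1\}$, and let $V_0=0$. The two extreme coefficients of $R$ are invertible, so every row can be reduced modulo rows $cR$ to one with exponents in $\{0,\dots,2kn-1\}$. Thus

$$V_{2kn}=V. \tag{5}$$

• **4.** The scalar Laurent polynomial $\det R$ annihilates $V$, because $c\det R=(c\operatorname{adj}R)R$. By (3), $U$ has no eigenvalue on $\partial\mathbb D$. Hence $V$ is the direct sum of the spectral subspaces of $U$ for the inside and the outside of the circle. The form vanishes identically on each of them, as one sees by letting $j\to+\infty$ or $j\to-\infty$ in $[c,e]=[U^jc,U^je]$.

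A nondegenerate hermitian space which is the sum of two totally isotropic subspaces has signature $(t,t)$, where $\dim V=2t$. A subspace on which the form is nonnegative then has dimension at most $t$, see e.g. [9].

If $c$ has exponents in $\{0,\dots,kn\}$, then $c^\#c$ has degree at most $kn$ and is positive semidefinite on $\partial\mathbb D$. By Step 2, the form is nonnegative on $V_{kn+1}$. Therefore

$$\dim V_{kn+1}\le t. \tag{6}$$

On the other hand, $U$ maps $V_j/V_{j-1}$ onto $V_{j+1}/V_j$ for $j\ge1$. The sequence $\dim V_j$ is thus concave, and (5) yields

$$\dim V_{kn+1}\ge\frac{kn+1}{2kn}\,2t.$$

Comparison with (6) gives $t=0$. The form is then identically zero. In particular $\varphi(I_n)=\sum_j[e_j,e_j]=0$, where the $e_j$ are the coordinate rows. This contradicts Step 2. □

The matching lower bound comes from a tridiagonal matrix. We state it for any number of parameters.

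**Proposition 3.** *Let $K\subset\mathbb R^m$ be compact and contain an open ball $\mathcal B$. There is a real $n\times n$ matrix of degree at most $k$, Hurwitz on $K$, which has no Lyapunov matrix of degree less than $k(n-1)$ on $\mathcal B$.* ■

*Proof.* Choose $c$ with $c+\delta_1>0$ on $K$, and put $a(\delta)=(c+\delta_1)^k$. Let $J$ have ones on the superdiagonal and zeros elsewhere, and set $A=J-aJ^T$. With $T=\operatorname{diag}(1,a^{1/2},\dots,a^{(n-1)/2})$,

$$T^{-1}AT=\sqrt a\,S,\qquad S=J-J^T.$$

So $A-\varepsilon I_n$ is Hurwitz on $K$ for every $\varepsilon>0$.

Let $P$ be a weak Lyapunov matrix for $A$ on $\mathcal B$. By Lemma 1(b), $TPT$ commutes with $S$. The matrix $S$ has simple spectrum, with eigenvectors

$$\Big(\mathrm i^j\sin\frac{jl\pi}{n+1}\Big)_{1\le j\le n},\qquad l=1,\dots,n.$$

The first and last entries of each eigenvector have the same nonzero modulus. Now $TPT$ is a nonnegative combination of the spectral projectors of $S$. Its first and last diagonal entries are therefore equal, and vanish only where $P$ does. This means that

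$$P_{11}=a^{n-1}P_{nn},\qquad P_{nn}\not\equiv0.$$

Hence $\deg P\ge k(n-1)$. By Lemma 1(a), $A-\varepsilon I_n$ has the required property for small $\varepsilon$. □

**Theorem 4.** *For all $n,k\ge1$, one has $D_k(n,[-1;+1])=k(n-1)$.* ■

*Proof.* Apply Theorem 2 to $A\big((z+z^{-1})/2\big)$, and let $P(z)$ be the solution obtained. The matrices $P(e^{\mathrm i\theta})$ and $P(e^{-\mathrm i\theta})$ and their complex conjugates all satisfy the Lyapunov inequality for the real matrix $A(\cos\theta)$. Their average is real symmetric, and is an even trigonometric polynomial in $\theta$ of degree at most $k(n-1)$. It is thus a polynomial of degree at most $k(n-1)$ in $\delta=\cos\theta$. Proposition 3 gives the reverse inequality. □

## 4 A universal Lyapunov matrix

With several parameters, we use a single polynomial in the entries of $A$, valid for all Hurwitz matrices. For $A\in\mathbb R^{n\times n}$, let $\chi(s)=\det(sI_n+A)$, and define coefficients $\pi_{jl}$ by

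$$\frac{\chi(x)-\chi(-y)}{x+y}\cdot\frac{\chi(y)-\chi(-x)}{x+y}=\sum_{j,l}\pi_{jl}\,x^jy^l. \tag{7}$$

Both quotients are polynomials. Put

$$\Pi(A)=\sum_{j,l}\pi_{jl}\,(A^T)^jA^l.$$

**Theorem 5.** *The matrix $\Pi(A)$ is symmetric, and is a homogeneous polynomial of degree $2n-2$ in the entries of $A$. If $A$ is Hurwitz, then*

$$\Pi(A)>0,\qquad A^T\Pi(A)+\Pi(A)A<0.$$

*Consequently $D_k(n,K)\le2k(n-1)$ for every compact $K$.* ■

*Proof.* Expression (7) is symmetric in $x,y$, and homogeneous of degree $2n-2$ in $(x,y,A)$. This gives the first assertion.

Let $x$ act on matrices as left multiplication by $A^T$, and $y$ as right multiplication by $A$. These operators commute, and $x+y$ is the Lyapunov operator $\mathcal LX=A^TX+XA$. The Cayley–Hamilton theorem gives $\chi(-x)=\chi(-y)=0$. Multiplying (7) by $(x+y)^2$ and applying the result to $I_n$, we obtain

$$\mathcal L^2\,\Pi(A)=\chi(A)^T\chi(A). \tag{8}$$

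If $A$ is Hurwitz, $\chi(A)$ is invertible, so the right-hand side is positive definite. Lyapunov's theorem, applied twice, gives first $\mathcal L\Pi(A)<0$ and then $\Pi(A)>0$. □

For instance, when $n=2$,

$$\Pi(A)=(\operatorname{tr}A)^2I_2+2A^TA-A^2-(A^T)^2.$$

The matrix $-\mathcal L\Pi(A)$, of degree $2n-1$, is the classical Bezoutian solution of a Lyapunov equation. Identity (8) shows that $\mathcal L$ can be inverted a second time without introducing a denominator.

## 5 Lower bounds with several parameters

The bound of Theorem 5 is twice that of Theorem 4. We show that this factor is necessary.

**Theorem 6.** *Let $m\ge3$ and $n\ge8$. Let $K\subset\mathbb R^m$ be compact and contain an open ball $\mathcal B$. There is a real affine $n\times n$ matrix, Hurwitz on $K$, all of whose Lyapunov matrices on $\mathcal B$ have degree at least*

$$4\lfloor n/2\rfloor-11\ \ge\ 2n-13. \qquad ■$$

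For $n<8$, the bound $2n-13$ already follows from Proposition 3.

The example consists of weakly coupled oscillators. The coupling is supplied by the next lemma, proved in the Appendix. We write $N_I$ for the principal submatrix of $N$ indexed by $I$.

**Lemma 7.** *For each $q\ge4$ there is $N\in\mathbb C^{q\times q}$ such that, for every set $I$ of four indices:*

*(a) for every nonzero $x\in\mathbb C^I$, some $j\in I$ satisfies $\operatorname{Re}\big(\bar x_j(N_Ix)_j\big)<0$;*

*(b) the only diagonal matrix $W\ge0$ with $N_I^HW+WN_I\le0$ is $W=0$.* ■

By compactness of the sets $\{\|x\|=1\}$ and $\{W\ge0,\ \operatorname{tr}W=1\}$, both properties persist under small perturbations of $N$.

*Proof of Theorem 6.* It suffices to treat $n=2q$, since for odd $n$ one can append a diagonal block equal to $-1$. We may assume that $\mathcal B$ is centred at the origin. The example will depend on $\delta_1,\delta_2,\delta_3$ only, and we let $\mathcal B'$ be the section of $\mathcal B$ by this coordinate subspace.

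We construct the system and check its stability. We then show that a limit of Lyapunov matrices has many zeros, and count them.

• **1.** Choose generic affine functions $v_1,\dots,v_q$ on $\mathbb R^3$. They have the following properties.

- (G1) For any four distinct indices and any signs, the equations $v_j=\pm v_l=\pm v_r=\pm v_t$ have exactly one solution, and $v_j\neq0$ there. We call these solutions *nodes*.
- (G2) At no point do five of the numbers $|v_j|$ coincide.

Dilating the variable, we place all nodes in $\mathcal B'$. Multiplying all the $v_j$ by one constant, we then make them as small as we wish on $K$.

Identify $\mathbb C^q$ with $\mathbb R^{2q}$, and let $N_{\mathbb R}$ be the real matrix of the map $N$ of Lemma 7. For $\eta>0$, set

$$A_\eta=B+\eta N_{\mathbb R},\qquad B=\bigoplus_{j=1}^q\begin{pmatrix}0&-(1+v_j)\\1-v_j&0\end{pmatrix}.$$

This matrix is affine in $\delta$. Put

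$$T=\bigoplus_j\operatorname{diag}\big(\sqrt{1-v_j},\sqrt{1+v_j}\big),\qquad \omega_j=\sqrt{1-v_j^2},\qquad \Lambda=\operatorname{diag}(\omega_j).$$

Then $TBT^{-1}$ is skew-symmetric, with blocks $\omega_j\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. In each block, pass from the coordinates $(y_1,y_2)$ to the unitary coordinates $x_j=(y_1+\mathrm iy_2)/\sqrt2$ and $x_j'=(y_1-\mathrm iy_2)/\sqrt2$. The matrix $TA_\eta T^{-1}$ becomes

$$\begin{pmatrix}\mathrm i\Lambda&0\\0&-\mathrm i\Lambda\end{pmatrix}+\eta\begin{pmatrix}F&E\\\bar E&\bar F\end{pmatrix}, \tag{9}$$

where $E,F$ depend continuously on $\delta$ and not on $\eta$. When $T=I_n$, one has $F=N$. We fix the $v_j$ so small that $F(\delta)$ has properties (a) and (b) for all $\delta\in K$.

• **2.** We claim that $A_\eta$ is Hurwitz on $K$ for small $\eta$. Otherwise there are sequences $\eta\to0$ and $\delta\in K$ for which (9) has an eigenvalue $s$ with $\operatorname{Re}s\ge0$. Since $A_\eta$ is real, we may take $\operatorname{Im}s\ge0$. For a unit eigenvector $(x,x')$ and every $j$,

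$$\eta\operatorname{Re}\big(\bar x_j(Fx+Ex')_j\big)=|x_j|^2\operatorname{Re}s\ge0.$$

Pass to a convergent subsequence. In the limit, $x'=0$, and $x$ is a unit vector supported on indices with a common value of $\omega_j$. By (G2) there are at most four such indices. Moreover $\operatorname{Re}\big(\bar x_j(Fx)_j\big)\ge0$ for all $j$. This contradicts (a).

• **3.** Suppose that, along a sequence $\eta\to0$, the matrix $A_\eta$ has a Lyapunov matrix $P_\eta$ on $\mathcal B'$ of degree at most $4q-12$. By Lemma 1(a), we may assume that $P_\eta$ converges to a weak Lyapunov matrix $P$ for $B$.

By Lemma 1(b), $T^{-1}PT^{-1}$ commutes with $TBT^{-1}$. Wherever the $\omega_j$ are distinct, it is therefore block diagonal with scalar blocks $w_jI_2$. By density,

$$P=\bigoplus_j w_j\operatorname{diag}(1-v_j,\,1+v_j)$$

throughout $\mathcal B'$. Each $w_j$ is half the trace of a block, hence a polynomial, nonnegative on $\mathcal B'$. Since $v_j$ is not constant,

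$$\deg w_j<4(q-3). \tag{10}$$

Consider a node with index set $I$, and a vector $x$ supported on $I$. At this node, $(x,0)$ is an eigenvector of the first term of (9), with imaginary eigenvalue. That term thus contributes nothing when the Lyapunov inequality for $P_\eta$, written in the coordinates of (9), is evaluated on $(x,0)$. Divide the inequality by $\eta$ and let $\eta\to0$. With $W=\operatorname{diag}(w_j)$, we obtain

$$F_I^HW_I+W_IF_I\le0.$$

By (b), $w_j$ vanishes at the node for every $j\in I$.

• **4.** Fix $j$. By (G1), imposing one, two or three equations $v_l=\pm v_j$, with distinct indices $l\ne j$, defines a plane, a line or a node. Each of these sets contains a node, and so meets $\mathcal B'$.

Different choices of one additional equation give different subsets. For different indices this follows from (G1) and (G2). For opposite signs it follows because $v_j\ne0$ at a node whose index set contains $j$.

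Each of the lines therefore carries $2(q-3)$ distinct zeros of $w_j$ in $\mathcal B'$. They are multiple zeros, since $w_j\ge0$ there. By (10), $w_j$ vanishes on the line.

Each of the planes contains $2(q-2)$ such lines. Nonnegativity again forces each of them to be a double factor of the restriction of $w_j$, so $w_j$ vanishes on the plane.

Finally, the $2(q-1)$ planes are double factors of $w_j$, so $w_j=0$. As $j$ was arbitrary, $P=0$, a contradiction. Hence $A_\eta$ has the stated properties for small $\eta$. □

If the parameter set may be chosen, the additive constant disappears, and two parameters are enough.

**Theorem 8.** *For every $n\ge3$, there is a convex polygon $K\subset\mathbb R^2$ with $D_1(n,K)=2n-2$.* ■

*Proof.* We construct a convex body $K_0$ and an affine matrix $A$, Hurwitz on the interior of $K_0$, with no weak Lyapunov matrix of degree at most $2n-3$ on $K_0$. Exhausting the interior of $K_0$ by convex polygons, the result then follows from Lemma 1(a) and Theorem 5.

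For a matrix with eigenvalues $\lambda_j$, put

$$h_0=\prod_j\lambda_j,\qquad h_1=\prod_{j<l}(\lambda_j+\lambda_l).$$

• **1.** We first find a convex corner of the stability region. Consider

$$\begin{pmatrix}-2-\delta_1&1&0\\-4&1-\delta_2&1\\-2&0&1\end{pmatrix}\oplus\operatorname{diag}\big(-1,\dots,-(n-3)\big). \tag{11}$$

Let $\sigma=1+\delta_1+\delta_2$, $\tau=(3+\delta_1-\delta_2)/2$ and $p=\sigma^2/4-\tau^2+4$. The characteristic polynomial of the first block is

$$s^3+(\sigma-1)s^2+(p-\sigma)s+(2-p),$$

which equals $s^3+s$ at the origin. By the Routh–Hurwitz criterion, stability near the origin is equivalent to

$$\sqrt{\sigma^2/4+2}<\tau<\sqrt{\sigma^2/4+5-\sigma-2/\sigma}.$$

At $\sigma=1$ the two bounds are equal and have different slopes. The lower one has positive second derivative, and the upper one has negative second derivative. These curves are the regular zero sets of the real eigenvalue near $0$ and of the real part of the pair near $\pm\mathrm i$.

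Transversality and the signs of the curvatures survive small perturbations. Let $A=A_0+\delta_1A_1+\delta_2A_2$ be real and close to (11). Intersecting the closure of its stability region with a small disc centred at the corner gives a convex body $K_0$ such that:

- $A$ has simple spectrum and a pair of nonreal eigenvalues on $K_0$, and is Hurwitz on its interior;
- $\partial K_0$ contains an arc of $h_0=0$, where one eigenvalue vanishes;
- $\partial K_0$ contains an arc of $h_1=0$, where two eigenvalues are purely imaginary.

• **2.** We now choose the perturbation. Keep $A_1,A_2$ diagonal, and let $\mu_j(\delta_1,\delta_2)$ be the diagonal entries of $\delta_1A_1+\delta_2A_2$. Choose them so that

$$\mu_j+\mu_l\ (j\le l)\quad\text{and}\quad\mu_j-\mu_l\ (j<l)\quad\text{are nonzero and pairwise nonproportional.} \tag{12}$$

We claim that $h_0(A(\delta))$ and $h_1(A(\delta))$ are irreducible in $\mathbb C[\delta_1,\delta_2]$ for generic $A_0$.

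As polynomials in the entries of a matrix, $h_0$ and $h_1$ are irreducible. Indeed, any factor is invariant under conjugation, so is a symmetric polynomial in the eigenvalues, and permutations act transitively on the displayed linear factors. By a linear change of variables and Gauss's lemma, $h_i(A_0+\delta_1A_1+\delta_2A_2)$ is irreducible over the field $\mathbb C(A_0)$.

Its factors over the algebraic closure of this field are therefore Galois conjugate. Its leading form in $\delta$ has constant coefficients, so conjugate factors have proportional leading forms. But this leading form is squarefree by (12). There is thus only one factor. Absolute irreducibility is preserved by specialization on a nonempty Zariski open set (the Bertini–Noether theorem, see [8]), which proves the claim.

Fix such a real $A_0$, close to the constant term of (11). From now on we homogenize, writing $A=\delta_0A_0+\delta_1A_1+\delta_2A_2$. The forms $h_0(A)$ and $h_1(A)$ remain irreducible. So is $\det(sI_n-A)$, since a factorization would give one of $h_0(A)$ at $s=0$.

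• **3.** Let $P$ be a weak Lyapunov matrix on $K_0$ of degree at most $2n-3$, homogenized to degree $2n-3$. With $\mathcal L$ and $\chi$ as in §4, define

$$R=\chi(A),\qquad Z=R^{-T}(\mathcal L^2P)R^{-1},\qquad \Theta=A^TZ-ZA.$$

The matrix $\Theta$ is rational, skew-symmetric and homogeneous of degree zero. Since $\det R=2^nh_0h_1^2$, its only possible poles are the two irreducible curves $h_0=0$ and $h_1=0$. We show that neither is a pole.

Near a point of one of the two arcs, other than the corner, choose analytic eigenvectors $u_j$ of $A$. Write $X_{[jl]}=u_j^TXu_l$ for any matrix $X$. Then

$$Z_{[jl]}=\frac{(\lambda_j+\lambda_l)^2}{r_jr_l}P_{[jl]},\qquad \Theta_{[jl]}=(\lambda_j-\lambda_l)Z_{[jl]},\qquad r_j=\prod_t(\lambda_j+\lambda_t). \tag{13}$$

If $\operatorname{Re}\lambda_j=0$ on the arc, then $u_j^H(\mathcal LP)u_j=0$. As $\mathcal LP\le0$, this gives $(\mathcal LP)u_j=0$, that is,

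$$(\lambda_j+\lambda_l)P_{[jl]}=0\quad\text{on the arc, for all } l. \tag{14}$$

By analyticity, (14) also holds on the corresponding complex curve near the chosen point.

On the first arc, say $\lambda_1=0$, only $r_1$ vanishes, and it does so simply. By (14), $P_{[1l]}$ vanishes for $l\ne1$. Thus $Z_{[jl]}$ is regular for all $j\ne l$.

On the second arc, say $\lambda_1+\lambda_2=0$, only $r_1$ and $r_2$ vanish, both simply. The entry $Z_{[12]}$ is regular because of the factor $(\lambda_1+\lambda_2)^2$. The entries $Z_{[1l]}$ and $Z_{[2l]}$, $l\ge3$, are regular by (14).

Since $\Theta_{[jj]}=0$, the matrix $\Theta$ is regular near a point of each curve. By irreducibility it has no poles, and so it is constant.

• **4.** For $j\ne l$, evaluate $\Theta$ at a nonzero point with $\delta_0=0$ and $\mu_j=\mu_l$. There $A$ is diagonal, and $R$ is invertible by (12). In the standard basis, $\Theta_{jl}=(\mu_j-\mu_l)Z_{jl}=0$. Hence $\Theta=0$.

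Formula (13) holds also in the interior of $K_0$, where it now gives $P_{[jl]}=0$ for $j\ne l$. This has two consequences. First, $A^TP=PA$ identically. Second, for an eigenvector $u$ with nonreal eigenvalue, $\bar u^TPu=0$. As $P\ge0$, it follows that $\det P$ vanishes on an open set, hence identically.

The kernel of $P$ over the field $\mathbb C(\delta)$ is thus nonzero and invariant under $A$. The characteristic polynomial of $A$ is irreducible, so this kernel is the whole space. Then $P=0$, a contradiction. □

**Remark 1.** The bound $2n-2$ is also attained for $n=2$, on a nonconvex set. Take

$$K=[-3;-2]\cup[2;3],\qquad A=\begin{pmatrix}0&\delta+1\\1-\delta&0\end{pmatrix}.$$

On $K$, this matrix is similar to a skew-symmetric one. By Lemma 1(b), a weak Lyapunov matrix has the form $w\operatorname{diag}(\delta-1,\delta+1)$ with $w$ a polynomial. Positivity forces $w$ to change sign, so the degree is at least two, and Lemma 1(a) applies to $A-\varepsilon I_2$. In particular, Theorem 4 does not extend to arbitrary compact subsets of the line.

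## 6 Application to robust semidefinite programming

For one parameter, Theorem 4 fixes both the decision variables and the index of the relaxation of [4]. Let $l=kn+1$ and $z^{[l]}=(1,z,\dots,z^{l-1})^T$. For $P$ of degree at most $k(n-1)$, choose a real symmetric coefficient matrix $G(P)$, linear in $P$, such that

$$(z^{[l]}\otimes I_n)^HG(P)(z^{[l]}\otimes I_n)=-(A^TP+PA)\Big(\frac{z+\bar z}2\Big)\quad\text{on }\partial\mathbb D.$$

**Corollary 9.** *Let $A$ be a real $n\times n$ matrix of degree at most $k$ in one parameter, with $A(0)$ Hurwitz. The following assertions are equivalent.*

*(i) $A(\delta)$ is Hurwitz for all $\delta\in[-1;+1]$.*

*(ii) There are a symmetric polynomial matrix $P$ of degree at most $k(n-1)$ and a real symmetric matrix $Q$ of size $kn^2$ such that*

$$G(P)+\begin{pmatrix}Q&0\\0&0_n\end{pmatrix}-\begin{pmatrix}0_n&0\\0&Q\end{pmatrix}>0.$$

*The equivalence fails in general if the bound on the degree of $P$ is lowered.* ■

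*Proof.* By the Kalman–Yakubovich–Popov lemma [14], as used in [4], such a $Q$ exists if and only if $(z^{[l]}\otimes I_n)^HG(P)(z^{[l]}\otimes I_n)>0$ on $\partial\mathbb D$. This is (1). Inequality (1) excludes imaginary eigenvalues, so (ii) implies (i) by continuity from $\delta=0$. The other assertions follow from Theorem 4. □

The second consequence concerns stability radii. For an affine $n\times n$ matrix $A$ in $m$ parameters with $A(0)$ Hurwitz, let $\rho(A)$ be the supremum of the $r$ such that $A$ is Hurwitz on $[-r;r]^m$. Let $\rho_d(A)$ be the supremum of the $r$ such that $A$ has a Lyapunov matrix of degree at most $d$ on that box.

**Corollary 10.** *If $d\ge2n-2$, or if $m=1$ and $d\ge n-1$, then $\rho_d(A)=\rho(A)$ for every $A$.*

*If $d<n-1$, or if $m\ge3$ and $d<2n-13$, then for every $\varepsilon>0$ there is $A$ with $\rho(A)\ge1$ and $\rho_d(A)\le\varepsilon$.* ■

*Proof.* The first assertion follows from Theorems 4 and 5. For the second, apply Proposition 3 or Theorem 6 with $K=[-1;+1]^m$ and a ball $\mathcal B\subset K\cap[-\varepsilon;\varepsilon]^m$. □

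Below the degrees in the second assertion, no fixed fraction of the stability radius can be guaranteed, however accurately (1) is tested.

## A Appendix

*Proof of Lemma 7.* Let $\mathbf 1$ be the vector of ones, and define

$$N=-I_q+\mathrm iM,\qquad M=t^2\,\mathbf 1\mathbf 1^T+tS+\Omega,$$

$$S_{jl}=\min(j,l),\qquad \Omega_{jl}=\tfrac54\operatorname{sign}(l-j).$$

Fix $I=\{i_1<i_2<i_3<i_4\}$. There are finitely many such sets, so it is enough to prove (a) and (b) for this $I$ and all large $t$. We restrict all matrices to $I$ and number their rows $1,\dots,4$. Then

$$S_{12}+S_{34}=i_1+i_3,\qquad S_{13}+S_{24}=S_{14}+S_{23}=i_1+i_2. \tag{15}$$

For $x=u+\mathrm iv\in\mathbb C^4$, put $Y_{jl}=\operatorname{Im}(\bar x_jx_l)$, so that $Y=uv^T-vu^T$. One has

$$\operatorname{Re}\big(\bar x_j(Nx)_j\big)=-|x_j|^2+e_j,\qquad e_j=-\sum_lM_{jl}Y_{jl}.$$

*Property (a).* Suppose that, along a sequence $t\to\infty$, there are unit vectors $x$ with $e_j\ge|x_j|^2$ for all $j$. We may assume that $x$ converges. The symmetric part of $M$ drops out of $\sum e_j$, so

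$$1\le\sum_je_j=-\tfrac52\sum_{j<l}Y_{jl}. \tag{16}$$

In particular, the limit of $Y$ is nonzero, and the nonnegative numbers $e_j$ are bounded. With $\zeta=t\sum_lx_l$, dividing $e_j$ by $t$ gives

$$\operatorname{Im}(\bar x_j\zeta)+\sum_lS_{jl}Y_{jl}\to0.$$

The limits of $u$ and $v$ are linearly independent, so the real-linear map $\zeta\mapsto(\operatorname{Im}\bar x_j\zeta)_j$ is injective in the limit. Hence $\zeta$ stays bounded, and we may assume that it converges too. From now on, $x,Y,\zeta$ denote the limits. They satisfy (16) and

$$\sum_lx_l=0,\qquad \operatorname{Im}(\bar x_j\zeta)+\sum_lS_{jl}Y_{jl}=0\quad(j=1,\dots,4). \tag{17}$$

The skew-symmetric matrix $Y$ has zero row sums. It can therefore be written, with $c\in\mathbb R^4$ and $\sum c_j=0$, as

$$
\begin{aligned}
Y_{12}&=c_3-c_4,& Y_{13}&=c_4-c_2,& Y_{14}&=c_2-c_3,\\
Y_{23}&=c_1-c_4,& Y_{24}&=c_3-c_1,& Y_{34}&=c_1-c_2.
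\end{aligned}
$$

Direct substitution shows that $Yc=0$. Thus $c$ is orthogonal to $u$ and $v$, and $\sum c_j\bar x_j=0$. Multiply the $j$-th equation in (17) by $c_j$ and sum. Using (15) and the identity

$$(c_1-c_2)(c_3-c_4)-(c_1-c_3)(c_2-c_4)+(c_1-c_4)(c_2-c_3)=0,$$

we obtain

$$0=\sum_{j<l}S_{jl}(c_j-c_l)Y_{jl}=(i_3-i_2)(c_1-c_2)(c_3-c_4).$$

So one of the two terms in $\sum_{j<l}Y_{jl}=(c_1-c_2)+(c_3-c_4)$ vanishes, and this sum has modulus at most $\sqrt2\,\|c\|$. Moreover,

$$4\|c\|^2=\sum_{j<l}Y_{jl}^2=\|u\|^2\|v\|^2-(u^Tv)^2\le\tfrac14.$$

The right-hand side of (16) is thus at most $5\sqrt2/8<1$, a contradiction.

*Property (b).* Suppose that, along a sequence $t\to\infty$, there are diagonal matrices $W=\operatorname{diag}(w_j)\ge0$ of trace $4$ with

$$N^HW+WN=-2W+\mathrm i(WM-M^TW)\le0. \tag{18}$$

The matrix $WM-M^TW$ is real skew-symmetric, so the spectrum of $\mathrm i(WM-M^TW)$ is symmetric about zero. By (18), this matrix is bounded. The entries of $WM-M^TW$ are

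$$(w_j-w_l)(t^2+tS_{jl})+(w_j+w_l)\Omega_{jl}.$$

Hence $W=I_4+O(t^{-2})$.

Evaluate (18) on $x=(1,-\mathrm i,-1,\mathrm i)^T$. The term in $t^2$ vanishes because $\mathbf 1^Tx=0$, and $t(WS-SW)\to0$. For this vector, $\sum_{j<l}Y_{jl}=-2$. The limit is therefore

$$-2\|x\|^2+2\mathrm i\,x^H\Omega x=-8+10>0,$$

which contradicts (18). □
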